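# A Stochastic Multiple-Leader Stackelberg Model with Private Forecasts: Uniqueness, Multiplicity, and Selection

Claude

*Autonomous unpublished manuscript*

Demand uncertainty smooths the profits of competing Stackelberg leaders and can make their equilibrium unique. We ask whether uniqueness survives when each of the $M$ leaders has a private demand forecast. We assume that supplies lie in $[a,b]$ and that leader costs have curvature at least $\gamma\ge0$. We also assume that the price, after the followers react, is concave and strictly decreasing in the leader supply with slope at most $\beta$ in magnitude, and that its kinks are smoothed by the uncertainty left after pooling the forecasts. Let $\kappa=1+\gamma/\beta$. We show that there is at most one equilibrium, for all such markets and forecasts, if and only if $M=2$ or $\lfloor M^2/4\rfloor(b-a)^2\le4\kappa(M+\kappa)ab$. Beyond this threshold, multiplicity occurs even with linear demand, identical leaders, and one follower. If the leaders are identical or the inequality is strict, all equilibria converge to the same deterministic equilibrium as forecast errors vanish.

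*Subject classifications:* noncooperative games; Stackelberg game; private information; equilibrium uniqueness, selection.

## 1. Introduction

Consider a market in which $M\ge2$ entrants (leaders) build capacity before demand is known, and $N$ incumbents (followers) choose their output after seeing both that capacity and the demand. DeMiguel and Xu (2009) analyzed this market when all leaders hold the same information. An entrant, however, usually commissions its own market study and keeps the findings to itself. We ask whether the equilibrium is still unique in that case.

The question arises from the role that uncertainty plays in this model. In the deterministic game of Sherali (1984), leader profits have a kink wherever a follower leaves the market. Ehrenmann (2004) showed that even identical leaders can then have a continuum of equilibria. De Wolf and Smeers (1997) introduced random demand with one leader. DeMiguel and Xu (2009) showed that a continuous demand shock smooths the kinks, and they derived conditions for uniqueness from the theorem of Rosen (1965). Private forecasts leave profits smooth as long as some uncertainty remains, so one might expect uniqueness to persist.

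Our model is also related to Cournot competition under private information. When the price is affine in supply, uniqueness follows from the team argument of Radner (1962). Ui (2016) unified the results of Radner and Rosen by proving uniqueness for Bayesian games with a strictly monotone payoff gradient. Cournot games need not be monotone (Shi and Zhang 2019), and in our model state-by-state monotonicity fails at every follower exit (see §3.2). Einy et al. (2010) proved uniqueness for a class of industries in which one group of firms is better informed than the other. They also gave examples of multiplicity, as did Hurkens (2012). Those examples use a price that is truncated at zero and hence is not concave.

We make three contributions, under the concavity and smoothing assumptions of §2.2. Let supplies lie in $[a,b]$, let $\beta$ bound the slope of the price, let $\gamma$ bound the curvature of leader costs from below, and put $\kappa=1+\gamma/\beta$. First, we prove that there is at most one equilibrium, whatever the forecasts, if

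$$\left\lfloor M^2/4\right\rfloor(b-a)^2\le4\kappa(M+\kappa)\,ab. \tag{1}$$

This condition involves neither the number of followers nor the curvature of the price. It is not needed when there are two leaders or when the forecasts are nested.

Second, we prove that (1) is sharp for every $M\ge3$, $\beta>0$, and $\gamma\ge0$. Whenever it fails, some market with linear demand, identical leaders, and finitely many forecast values has two symmetric equilibria. With linear costs, the critical value of $b/a$ is $5+2\sqrt6$ for three leaders and $1+4/\sqrt M+O(1/M)$ for many. We know of no earlier necessary and sufficient condition of this kind for concave demand.

Third, we let forecast errors vanish. If the leaders are identical or (1) is strict, all equilibria converge to one equilibrium of Sherali's game, which does not depend on the form of the errors.

Section 2 describes the model. Sections 3, 4, and 5 treat uniqueness, multiplicity, and selection. Section 6 gives a numerical illustration, and §7 concludes.

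## 2. The Model and Some Preliminary Results

### 2.1. The Model

The inverse demand is $p(q,\xi)$, where $\xi$ is a random variable with values in a compact interval $\mathcal T$. The followers observe $\xi=t$ and the aggregate leader supply $X$. They then play a Cournot equilibrium with aggregate supply $Y(X,t)$. The leaders therefore face the *residual price*

$$\pi(X,t):=p(X+Y(X,t),t).$$

Leader $i$ observes a *forecast* $s_i$, which is a random element of any measurable space. The joint distribution of $\xi$ and $s=(s_1,\dots,s_M)$ is common knowledge. A strategy $x_i$ is a measurable function of $s_i$ with values in $[a,b]$, where $0\le a<b$. We identify strategies that agree almost surely. With $X=\sum_i x_i$ and cost function $C_i$, the expected profit of leader $i$ is

$$\phi_i(x):=\mathbb E[x_i\pi(X,\xi)-C_i(x_i)].$$

**DEFINITION 2.1.** An *equilibrium* is a strategy profile $x$ in which each $x_i$ maximizes $\phi_i$ given the other strategies.

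Constant forecasts and $a=0$ give the game of DeMiguel and Xu (2009), with $b$ a bound on the leader capacities.

### 2.2. Assumptions and Preliminary Results

**ASSUMPTION 2.2.** *There are an open interval $I\supset[Ma,Mb]$ and constants $0<\beta_0\le\beta$ and $\gamma\ge0$ such that:*

*(i) $\pi$ is continuous on $I\times\mathcal T$, and each $\pi(\cdot,t)$ is concave with one-sided derivatives in $[-\beta,-\beta_0]$;*

*(ii) each $C_i$ is continuously differentiable, and $C_i(x)-\gamma x^2/2$ is convex on $[a,b]$.*

We call $S$ a *slope* at $(X,t)$ if $-S$ is a supergradient of $\pi(\cdot,t)$ at $X$. The largest slope is denoted by $S^+(X,t)$. We call $X$ a *kink* of $\pi(\cdot,t)$ if the slope there is not unique.

**ASSUMPTION 2.3.** *(i) Each $X\in[Ma,Mb]$ is a kink of $\pi(\cdot,t)$ for only finitely many $t$. (ii) The conditional distribution of $\xi$ given $s$ is almost surely atomless.*

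Part (ii) excludes perfect forecasts, which would bring back Ehrenmann's continuum. It holds automatically if $\xi$ has a density and the forecasts take finitely many values.

For an example, let $p(q,t)=t-\beta q$, and let follower $j$ have cost $d_jy+e_jy^2/2$ with $e_j\ge0$. This follower supplies $(\pi-d_j)_+/(\beta+e_j)$, so

$$\pi+\sum_{j=1}^N\frac{\beta}{\beta+e_j}(\pi-d_j)_+=t-\beta X. \tag{2}$$

The left side is convex and piecewise linear in $\pi$, with derivative in $[1,N+1]$. Hence Assumptions 2.2(i) and 2.3(i) hold, with $\beta_0=\beta/(N+1)$.

Define the marginal profit

$$m_i(x,t,S):=\pi(X,t)-x_iS-C_i'(x_i).$$

For a strategy profile $x$, we write $m_i(x)$ for the bounded random variable $m_i(x,\xi,S^+(X,\xi))$.

**LEMMA 2.4.** *Let Assumptions 2.2 and 2.3 hold. A profile $x$ is an equilibrium if and only if*

$$\mathbb E[h_i\,(z_i-x_i)\,m_i(x)]\le0 \tag{3}$$

*for every $i$, every strategy $z_i$, and every bounded measurable function $h_i\ge0$ of $s_i$. If the forecasts take finitely many values, an equilibrium exists.*

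**PROOF.** The right derivative of realized profit with respect to $x_i$ is $\pi-x_iS^+-C_i'$, which decreases in $x_i$. Thus $\phi_i$ is concave in $x_i$. Because $X$ is a function of $s$, Assumption 2.3 implies that $X$ is almost surely not a kink of $\pi(\cdot,\xi)$. The strategy $x_i+rh_i(z_i-x_i)$ is feasible for small $r>0$. By bounded convergence, the right derivative of its expected profit at $r=0$ is the left side of (3). This proves necessity. Concavity and the choice $h_i=1$ give sufficiency.

With finitely many forecast values, the game has compact convex strategy sets in Euclidean space and continuous payoffs that are concave in each player's own strategy. It therefore has an equilibrium (Rosen 1965, Theorem 1). □

The following notation is used to compare two supply vectors $x,z\in[a,b]^M$, with sums $X$ and $Z$. Put

$$u_i=x_i-z_i,\qquad v_i=(x_i+z_i)/2,\qquad U=X-Z.$$

Fix $t$, let $S_X$ and $S_Z$ be slopes at $X$ and $Z$, and put $\bar S=(S_X+S_Z)/2$. By concavity, $\pi(Z,t)-\pi(X,t)=\tilde SU$ for some $\tilde S$ between $S_X$ and $S_Z$, and $(S_X-S_Z)U\ge0$. The difference $D_i:=m_i(z,t,S_Z)-m_i(x,t,S_X)$ equals

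$$D_i=\tilde SU+v_i(S_X-S_Z)+\bar Su_i+C_i'(x_i)-C_i'(z_i). \tag{4}$$

When $x$ and $z$ are equilibria, we take $t=\xi$ and use the slopes $S^+$. Adding (3) for the two equilibria gives

$$\mathbb E[h_iu_iD_i]\le0\quad\text{for every bounded measurable function }h_i\ge0\text{ of }s_i. \tag{5}$$

Note that $h_i$ may depend on $u_i$ and $v_i$, since both are functions of $s_i$. Each uniqueness proof below is a choice of these weights.

## 3. Uniqueness of Equilibrium

### 3.1. Nested Forecasts and Two Leaders

We begin with two cases in which $a$ and $b$ are unrestricted. The first includes common information, where the result is the classical uniqueness of Cournot equilibrium under concave demand (Szidarovszky and Yakowitz 1977). Einy et al. (2010) treat two levels of information.

**PROPOSITION 3.1.** *Let Assumptions 2.2 and 2.3 hold. If $s_i$ is a measurable function of $s_{i+1}$ for each $i<M$, there is at most one equilibrium.*

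**PROOF.** Let $x$ and $z$ be equilibria. By (4), $u_iD_i>0$ whenever $u_i\ne0$ and $u_iU\ge0$. Put $U_k=\sum_{i\le k}u_i$, which is a function of $s_k$. We show by backward induction that $\operatorname{sgn}U_k=\operatorname{sgn}U$ almost surely. This is trivial for $k=M$.

Suppose it holds for $k$. Apply (5) with $h_k$ the indicator of $\{u_k\neq0,\ u_kU_k\ge0\}$. This event must be null, so almost surely $u_k=0$ or $u_kU_k<0$. In either case, $U_{k-1}=U_k-u_k$ has the sign of $U_k$.

Since $U_0=0$, every $U_k$ vanishes, and $x=z$. □

**PROPOSITION 3.2.** *Let Assumptions 2.2 and 2.3 hold. If $M=2$, there is at most one equilibrium.*

**PROOF.** Let $x$ and $z$ be equilibria. Put $f(u)=\operatorname{sgn}(u)e^{-12b/|u|}$ with $f(0)=0$. Take $h_i=f(u_i)/(u_iv_i)$ if $u_i\ne0$, and $h_i=0$ otherwise. These weights are bounded because $v_i\ge|u_i|/2$. By (5), it suffices to show that $\sum_ih_iu_iD_i>0$ whenever $u\ne0$.

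The sum $f(u_1)+f(u_2)$ has the sign of $U$. Therefore (4) gives

$$\sum_ih_iu_iD_i\ge T_1+T_2,\qquad T_i:=h_iu_i(\tilde SU+\bar Su_i).$$

By symmetry, assume $u_1>0$ and $u_1\ge|u_2|$. Then $U\ge0$, and $T_1\ge\bar S(u_1/b)e^{-12b/u_1}$.

Suppose $T_2<0$. Then $y:=-u_2>0$ and $\tilde S(u_1-y)>\bar Sy$. Since $\tilde S\le2\bar S$, this forces $y<2u_1/3$. The function $f(y)/y$ increases on $(0,b]$, so

$$|T_2|\le4\bar Su_1f(y)/y\le6\bar Se^{-18b/u_1}.$$

This is less than $T_1$ because $e^{6b/u_1}>6b/u_1$. □

### 3.2. Arbitrary Forecasts and Any Number of Leaders

The difficult term in (4) is $v_i(S_X-S_Z)$, which stays large when $X$ and $Z$ are close but lie on opposite sides of a kink. We control it with the weights $h_i=1/v_i$. Note that (1) implies $a>0$. Define

$$W=\sum_i\frac{u_i}{v_i},\qquad Q=\sum_i\frac{u_i^2}{v_i},\qquad\lambda(v)=\frac12\left(\sqrt{\sum_iv_i\sum_i\frac1{v_i}}-M\right).$$

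Part (i) of the next lemma combines a rank-two eigenvalue formula, which also underlies condition (11) of DeMiguel and Xu (2009), with the Schweitzer–Kantorovich inequality.

**LEMMA 3.3.** *Suppose that (1) holds, and let $x\ne z$ belong to $[a,b]^M$.*

*(i) We have $-UW\le\lambda(v)Q$ and $\lambda(v)<\kappa$. If (1) is strict, $\kappa-\lambda(v)$ is bounded away from zero uniformly in $x$ and $z$.*

*(ii) If $U\ge0$, then $-W\le2\kappa$.*

**PROOF.** (i) Put $y_i=u_i/\sqrt{v_i}$, $A_i=\sqrt{v_i}$, and $B_i=1/\sqrt{v_i}$. Then $UW=(A^Ty)(B^Ty)$ and $Q=\|y\|^2$. The smallest eigenvalue of $(AB^T+BA^T)/2$ is $(A^TB-\|A\|\|B\|)/2$. Hence, for every positive vector $v$,

$$\max_{u\in\mathbb R^M\setminus\{0\}}\frac{-UW}{Q}=\lambda(v). \tag{6}$$

The product $\sum_iv_i\sum_i1/v_i$ is strictly convex in each coordinate, so its maximum on $[a,b]^M$ is attained only at vertices. At a vertex with $k$ coordinates equal to $a$, its value is

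$$M^2+k(M-k)\frac{(b-a)^2}{ab}. \tag{7}$$

By (1), this is at most $(M+2\kappa)^2$, with strict inequality if (1) is strict. Since $x\ne z$, the midpoint $v$ is not a vertex. This proves (i).

(ii) Put $\ell=(\sqrt a+\sqrt b)^2/4$ and $\rho=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Since $U\ge0$,

$$-W\le\frac U\ell-W\le\sum_i|u_i|\left|\frac1\ell-\frac1{v_i}\right|.$$

Feasibility gives $|u_i|\le2\min\{v_i-a,\,b-v_i\}$. By the arithmetic–geometric mean inequality, the $i$th term is at most

$$2(v_i-a)\Big(\frac1{v_i}-\frac1\ell\Big)\le2\big(1-\sqrt{a/\ell}\big)^2=2\rho^2\quad\text{if }v_i\le\ell,$$

$$2(b-v_i)\Big(\frac1\ell-\frac1{v_i}\Big)\le2\big(\sqrt{b/\ell}-1\big)^2=2\rho^2\quad\text{if }v_i\ge\ell.$$

It remains to show that $M\rho^2\le\kappa$. Otherwise $1\le\kappa<M\rho^2<M$. The identity $(b-a)^2/(ab)=16\rho^2/(1-\rho^2)^2$ then gives

$$\left\lfloor\frac{M^2}4\right\rfloor\frac{(b-a)^2}{ab}\ge\frac{4(M^2-1)\rho^2}{(1-\rho^2)^2}>\frac{4\kappa M(M^2-1)}{(M-\kappa)^2}\ge4\kappa(M+\kappa).$$

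The last step uses $(M-\kappa)(M^2-\kappa^2)\le M(M^2-1)$. This contradicts (1). □

**LEMMA 3.4.** *Let Assumption 2.2 and (1) hold. For all $x\neq z$ in $[a,b]^M$, all $t$, and all slopes $S_X$ and $S_Z$,*

$$\sum_i\frac{u_i}{v_i}D_i\ge\frac{\beta_0}2\min\{1,\kappa-\lambda(v)\}\,Q>0. \tag{8}$$

**PROOF.** Both sides are unchanged when $x$ and $z$ are exchanged, so assume $U\ge0$. By (4), the left side is at least

$$\Sigma:=\tilde SUW+(S_X-S_Z)U+(\bar S+\gamma)Q.$$

If $UW\ge0$, then $\Sigma\ge\beta_0Q$.

Now let $U>0>W$. Then $S_Z\le\tilde S\le S_X$, and we can write $S_Z=(1-\eta)S_X$ with $0\le\eta<1$. Since $\gamma=(\kappa-1)\beta\ge(\kappa-1)S_X$,

$$\Sigma\ge S_X\big[-U|W|+\eta U+(\kappa-\eta/2)Q\big].$$

Lemma 3.3(ii) gives $U\ge U|W|/(2\kappa)$. Using this and then Lemma 3.3(i), we obtain

$$\Sigma\ge S_X\Big(1-\frac\eta{2\kappa}\Big)(\kappa Q-U|W|)\ge\frac{\beta_0}2(\kappa-\lambda(v))Q.\qquad\square$$

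**THEOREM 3.5.** *Let Assumptions 2.2 and 2.3 hold. If (1) holds, there is at most one equilibrium. There is exactly one if, in addition, the forecasts take finitely many values.*

**PROOF.** Let $x$ and $z$ be equilibria. Summing (5) with $h_i=1/v_i$ gives $\mathbb E[\sum_iu_iD_i/v_i]\le0$. The integrand is zero where $x=z$ and, by Lemma 3.4, positive elsewhere. Hence $x=z$ almost surely. Existence follows from Lemma 2.4. □

The theorem also constrains games with wider bounds, including $a=0$. An equilibrium remains one when the bounds are tightened around its supplies. Thus, the supplies of two distinct equilibria can never all lie in one interval that satisfies (1).

Weights $r_i>0$ that do not depend on the supplies cannot replace $1/v_i$ in Lemma 3.4, however narrow $[a,b]$ is. To see this, suppose the slope jumps by $J>0$ at some $X_0\in(Ma,Mb)$. Choose $v\in(a,b)^M$ with sum $X_0$ such that the numbers $r_iv_i$ are not all equal. Then choose $y$ with $\sum_iy_i>0>\sum_ir_iv_iy_i$. For $u=\epsilon y$ and small $\epsilon>0$, (4) gives

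$$\sum_ir_iu_iD_i=\epsilon J\sum_ir_iv_iy_i+o(\epsilon)<0.$$

## 4. Multiplicity of Equilibrium

We now show that (1) cannot be weakened. We use only markets of the form

$$p(q,t)=t-\beta q,\qquad C_i(x)=cx+\gamma x^2/2,\qquad\text{follower unit cost }d. \tag{9}$$

With $\theta=N/(N+1)$, equation (2) gives $\pi(X,t)=t-\beta X-\theta(t-\beta X-d)_+$.

**THEOREM 4.1.** *Let $M\ge3$, $N\ge1$, $\beta>0$, $\gamma\ge0$, and $0\le a<b$. Suppose that (1) fails. Then there are $c,d>0$ and a distribution of $(\xi,s)$ such that the following hold in the market (9).*

*(i) The forecasts take finitely many values, the distribution is invariant under permutations of the leaders, and $\xi$ has a bounded density with bounded support. In particular, Assumptions 2.2 and 2.3 hold.*

*(ii) The price is positive at all feasible leader supplies.*

*(iii) There are two distinct symmetric equilibria with all supplies in $(a,b)$.*

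Because profits are concave and the equilibria are interior, both remain equilibria when any nonnegative supply is allowed.

In the construction, a forecast is a pair $(v,u)$. A leader who receives it supplies $v+\epsilon u$ in one equilibrium and $v-\epsilon u$ in the other. Moving between the two changes marginal profits through the price level and through the probability of follower exit. We choose the distribution so that these effects cancel for every forecast.

### 4.1. The Forecasts

Choose $a<a_1<b_1<b$ such that (1) still fails for $[a_1,b_1]$. Let $v^*$ have $\lfloor M/2\rfloor$ coordinates equal to $a_1$ and the rest equal to $b_1$. By (7), $\lambda(v^*)>\kappa$. By (6), the vectors $j\in\mathbb R^M$ satisfying

$$\sum_i\frac{j_iF_i}{v_i^*}<0,\qquad F_i:=\sum_kj_k+\kappa j_i,$$

form a nonempty open cone. Choose an integer vector $j$ in this cone with every $j_iF_i\ne0$.

For an integer $n\ge2$, put $u_i^*=j_i(n+1)$ if $j_iF_i<0$, and $u_i^*=j_i(n-1)$ otherwise. Let $f_i=\sum_ku_k^*+\kappa u_i^*$. Since $f_i/n\to F_i$ as $n\to\infty$, we can fix $n$ so that each $f_i$ has the sign of $F_i$ and

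$$\sum_ij_if_i/v_i^*<0. \tag{10}$$

Let $\bar n=(n+1)\max_i|j_i|$. The set of forecast values is

$$\Theta=\{a_1,b_1\}\times\{-\bar n,\dots,\bar n\}.$$

For a profile $\sigma\in\Theta^M$, write $\sigma_i=(v_i,u_i)$, $V_\sigma=\sum_iv_i$, and $U_\sigma=\sum_iu_i$. With $\mathbf e_\tau$ denoting the unit vectors of $\mathbb R^\Theta$, define

$$A_\sigma=\sum_i(U_\sigma+\kappa u_i)\,\mathbf e_{\sigma_i},\qquad B_\sigma=U_\sigma\sum_iv_i\,\mathbf e_{\sigma_i}.$$

These vectors will represent the two effects just described.

**LEMMA 4.2.** *If $g\in\mathbb R^\Theta$ satisfies $g^TA_\sigma\ge0$ and $g^TB_\sigma\ge0$ for all $\sigma\in\Theta^M$, then $g=0$.*

**PROOF.** Put $G(v,u)=v\,g(v,u)$. The hypotheses become

$$\sum_iG(\sigma_i)\frac{U_\sigma+\kappa u_i}{v_i}\ge0, \tag{11}$$

$$U_\sigma\sum_iG(\sigma_i)\ge0. \tag{12}$$

*Step 1. The case in which $G$ is odd in $u$.* Then $G(v,0)=0$. Applying (12) to profiles with one nonzero $u_i$ shows that $uG(v,u)\ge0$. In particular, $G_0:=G(a_1,n)\ge0$.

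Since $M\ge3$, we may apply (12) to the profiles with entries $(v,u)$, $(a_1,n)$, and $(v,-(u+n\pm1))$, and with all other entries equal to $(a_1,0)$. This gives

$$G(v,u+n-1)\le G(v,u)+G_0\le G(v,u+n+1), \tag{13}$$

where each inequality holds whenever its arguments lie in $\Theta$. By induction from $u=0$,

$$G(v,k(n-1))\le kG_0\le G(v,k(n+1))\qquad\text{for }1\le k\le\max_i|j_i|.$$

Oddness and the definition of $u_i^*$ now yield $G(v_i^*,u_i^*)f_i\le G_0j_if_i$ for every $i$. Hence (11), at the profile with entries $(v_i^*,u_i^*)$, implies $G_0\sum_ij_if_i/v_i^*\ge0$. By (10), $G_0=0$.

For $u>0$, the first inequality of (13) then gives $G(v,u)\le G(v,u-n+1)$. Iterating until the argument is nonpositive shows that $G(v,u)\le0$. Thus $G=0$.

*Step 2. The general case.* The function $\hat G(v,u)=-G(v,-u)$ also satisfies (11) and (12), as one sees by reversing the signs of all $u_i$. So does the odd function $G+\hat G$, which is zero by Step 1. Therefore both $G$ and $-G$ satisfy (12), and $\sum_iG(\sigma_i)=0$ whenever $U_\sigma\ne0$. Constant profiles give $G(v,u)=0$ for $u\ne0$. Replacing one entry of such a profile by $(v,0)$ gives $G(v,0)=0$. □

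### 4.2. The Market

We use the theorem of Stiemke (1915). For a finite family of vectors, either some combination with strictly positive coefficients is zero, or some $g$ has nonnegative inner product with all of them and positive inner product with at least one.

**PROOF OF THEOREM 4.1.**

*Step 1. Demand scenarios.* Let $\zeta$ be uniform on $[-w,w]$ and independent of everything else. For each forecast profile $\sigma$ we introduce two scenarios:

$$\text{low: }\ \xi=\beta V_\sigma+c+\delta_\sigma+\beta\zeta,\qquad\qquad\text{marginal: }\ \xi=\beta V_\sigma+d+\beta\zeta.$$

The parameters will satisfy

$$\delta_\sigma\le0,\qquad\Delta:=d-c>2\beta w. \tag{14}$$

Let $x^r$ be the profile in which every leader with forecast $(v,u)$ supplies $v+ru$. Once $w$ is fixed, choose $\epsilon>0$ so small that, for $|r|\le\epsilon$, all these supplies lie in $(a,b)$ and $|rU_\sigma|\le w$ for all $\sigma$.

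In a low scenario, (14) keeps the followers out of the market. The conditional mean of $m_i(x^r)$ is

$$\delta_\sigma-\beta\kappa v_i-r\beta(U_\sigma+\kappa u_i). \tag{15}$$

In a marginal scenario, the followers produce exactly when $\zeta>rU_\sigma$. The conditional mean is

$$\Delta-\beta rU_\sigma-\frac{\theta\beta(w-rU_\sigma)^2}{4w}-\beta(v_i+ru_i)\Big(\kappa-\frac{\theta(w-rU_\sigma)}{2w}\Big). \tag{16}$$

This is a polynomial of degree at most two in $r$. Its coefficient of $r$ is

$$-\frac{\theta\beta}{2w}v_iU_\sigma-\beta\big[(1-\theta/2)U_\sigma+(\kappa-\theta/2)u_i\big].$$

Accordingly, put $E_\sigma=\sum_i[(1-\theta/2)U_\sigma+(\kappa-\theta/2)u_i]\,\mathbf e_{\sigma_i}$.

*Step 2. Probabilities.* By Lemma 4.2, every unit vector has negative inner product with some $A_\sigma$ or $B_\sigma$. By compactness of the unit sphere, this remains true for small $w>0$ when each $B_\sigma$ is replaced by $B_\sigma+(2w/\theta)E_\sigma$. Fix such a $w$. Stiemke's theorem gives $\mu_\sigma,\nu_\sigma>0$ with

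$$\sum_\sigma\Big[\mu_\sigma A_\sigma+\nu_\sigma\Big(B_\sigma+\frac{2w}\theta E_\sigma\Big)\Big]=0. \tag{17}$$

The vectors are unchanged when the entries of $\sigma$ are permuted, so by averaging we may assume the same of the coefficients. After a common rescaling, give the low and marginal scenarios of $\sigma$ the probabilities $\mu_\sigma$ and $2w\nu_\sigma/\theta$.

For $\tau\in\Theta$, define

$$H_\tau(r)=\sum_i\mathbb E\big[m_i(x^r)\mathbf 1\{s_i=\tau\}\big].$$

Under (14), formulas (15) and (16) show that $H(r)$ is a polynomial of degree at most two on $[-\epsilon,\epsilon]$. Its linear coefficient is $-\beta$ times the left side of (17). Therefore $H(\epsilon)=H(-\epsilon)$.

*Step 3. Price levels.* Set $\delta_\sigma=0$ unless $\sigma$ is a constant profile $(\tau,\dots,\tau)$. For that profile, write $\delta_\tau$ and $\mu_\tau$. Formulas (15) and (16) give

$$H_\tau(\epsilon)=M\mu_\tau\delta_\tau+K_\tau\Delta+L_\tau,$$

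where $K_\tau>0$ and $L_\tau$ do not depend on $c$, $\Delta$, or the $\delta_\sigma$. Put $\delta_\tau=-(K_\tau\Delta+L_\tau)/(M\mu_\tau)$. For large $\Delta$, (14) holds, and thus $H(\epsilon)=H(-\epsilon)=0$. Finally, keep $\Delta$ fixed and take $c>0$ so large that $\xi>\beta Mb$ in every scenario. This gives (ii), and (i) holds by construction.

By symmetry, $\mathbb E[m_i(x^{\pm\epsilon})\mathbf 1\{s_i=\tau\}]=H_\tau(\pm\epsilon)/M=0$ for all $i$ and $\tau$. Lemma 2.4 shows that $x^\epsilon$ and $x^{-\epsilon}$ are equilibria. They differ because every forecast value has positive probability. □

Multiplicity does not require the forecasts to be correlated with one another.

**COROLLARY 4.3.** *Suppose that $M\ge3$, $\gamma=0$, and (1) fails. For all sufficiently large $N$, the forecasts in Theorem 4.1 can be taken independent and uniformly distributed.*

**PROOF.** Lemma 4.2 and Stiemke's theorem give positive, permutation-invariant coefficients with $\sum_\sigma(\mu_\sigma A_\sigma+\nu_\sigma B_\sigma)=0$. Scale them so that every $\mu_\sigma<1$. Take any $N$ with $1-\theta<\min_\sigma\mu_\sigma$, and let $s$ be uniform on $\Theta^M$.

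Add a *high* scenario, $\xi=\beta V_\sigma+d+3\beta w+\beta\zeta$, in which the followers always produce. There the conditional mean of $m_i(x^r)$ is

$$\Delta+(1-\theta)\beta\big[3w-v_i-r(U_\sigma+u_i)\big].$$

Given $s=\sigma$, assign probability $q_\sigma=2w\nu_\sigma/\theta$ to the marginal scenario. Determine the low and high probabilities from

$$q_\sigma^{L}+q_\sigma^{H}=1-q_\sigma,\qquad q_\sigma^{L}+(1-\theta)q_\sigma^{H}=\mu_\sigma-(1-\theta/2)q_\sigma.$$

Since $1-\theta<\mu_\sigma<1$, the solution is positive for small $w$.

For $\kappa=1$ we have $E_\sigma=(1-\theta/2)A_\sigma$. The linear coefficient of $H$ is therefore a multiple of $\sum_\sigma(\mu_\sigma A_\sigma+\nu_\sigma B_\sigma)=0$. Step 3 applies unchanged. □

## 5. Selection as Forecast Errors Vanish

For fixed $t$, consider the deterministic game with price $\pi(\cdot,t)$. Its equilibria can form a continuum because different leaders can justify their supplies with different slopes at one kink. For example, take the market (9) with $\gamma=0$ and $d>c$. Every feasible $x$ with

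$$\sum_ix_i=(t-d)/\beta,\qquad(d-c)/\beta\le x_i\le(N+1)(d-c)/\beta$$

is an equilibrium, in which leader $i$ uses the slope $(d-c)/x_i$.

We call $x\in[a,b]^M$ a *common-slope equilibrium* at $t$ if a single slope $S$ at $(X,t)$ satisfies

$$(y-x_i)\,m_i(x,t,S)\le0\qquad\text{for all }y\in[a,b]\text{ and all }i. \tag{18}$$

By concavity, such an $x$ is an equilibrium of the deterministic game. The notion parallels Rosen's (1965) normalized equilibrium and the price consistency of Leyffer and Munson (2010). Selection by smoothing goes back to Nash (1953), and selection by private noise to Carlsson and van Damme (1993).

**THEOREM 5.1.** *Let Assumption 2.2 hold. Suppose that either (a) the leaders have identical costs, or (b) inequality (1) is strict.*

*(i) For each $t$ there is exactly one common-slope equilibrium $x^\circ(t)$. It is continuous in $t$, and it is symmetric in case (a).*

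*(ii) There is a constant $K$, independent of the forecasts, such that under Assumption 2.3 every equilibrium $x$ and every strategy profile $z$ satisfy*

$$\mathbb E\|x-x^\circ(\xi)\|^2\le K\sum_i\mathbb E|z_i-x_i^\circ(\xi)|.$$

*(iii) Let $s^k$ be a sequence of forecasts satisfying Assumption 2.3. Suppose that each leader has a $\mathcal T$-valued estimator $\hat\xi_i^k(s_i^k)$ that converges to $\xi$ in probability. Then every corresponding sequence of equilibria converges to $x^\circ(\xi)$ in mean square.*

**PROOF.** (i) On $[a,b]^M\times[\beta_0,\beta]$, consider the correspondence

$$(x,S)\mapsto\Big(\arg\max_{y\in[a,b]^M}\sum_iy_im_i(x,t,S)\Big)\times\{\text{slopes at }(X,t)\}.$$

It has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(x^\circ,S^\circ)$, which satisfies (18). In case (a), restricting $x$ and $y$ to the diagonal gives a symmetric solution, and we use that one.

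Put $\psi(x_i,z_i)=x_i-z_i$ in case (a), and $\psi(x_i,z_i)=2(x_i-z_i)/(x_i+z_i)$ in case (b). We claim that, for some $c_0>0$ independent of $t$,

$$\sum_i\psi(x_i,x_i^\circ)\big[m_i(x^\circ,t,S^\circ)-m_i(x,t,S_X)\big]\ge c_0\|x-x^\circ\|^2$$

for all $x$ and all slopes $S_X$ at $(X,t)$. In case (b), this follows from Lemmas 3.3(i) and 3.4, since $Q\ge\|u\|^2/b$. In case (a), take $z=x^\circ$ in (4). Because all coordinates of $x^\circ$ are equal, the left side is at least

$$\tilde SU^2+x_1^\circ(S_X-S^\circ)U+S_X\|u\|^2\ge\beta_0\|u\|^2.$$

By (18), $\psi(x_i,x_i^\circ)m_i(x^\circ,t,S^\circ)\le0$. Hence

$$c_0\|x-x^\circ\|^2\le-\sum_i\psi(x_i,x_i^\circ)\,m_i(x,t,S_X). \tag{19}$$

If $(x,S_X)$ also satisfies (18), the right side is nonpositive, which proves uniqueness. The set of triples $(t,x,S)$ satisfying (18) with $S$ a slope is compact, because $\pi$ is continuous. Thus $x^\circ$ has a compact graph and is continuous.

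(ii) By (3), $\mathbb E[\psi(x_i,z_i)m_i(x)]\ge0$. Taking expectations in (19) at $t=\xi$ therefore gives

$$c_0\,\mathbb E\|x-x^\circ(\xi)\|^2\le\sum_i\mathbb E\big[\big(\psi(x_i,z_i)-\psi(x_i,x_i^\circ(\xi))\big)m_i(x)\big].$$

The function $\psi$ is Lipschitz on $[a,b]^2$, and $|m_i|$ has a bound that does not depend on the forecasts. This proves (ii).

(iii) Apply (ii) with $z_i=x_i^\circ(\hat\xi_i^k)$, and use the continuity and boundedness of $x^\circ$. □

Case (a) supports Sherali's hypothesis that identical leaders act identically. The hypothesis holds in the limit even if the leaders' forecasts improve at different rates.

## 6. A Numerical Illustration

### 6.1. Three Entrants and One Incumbent

Three entrants compete with one incumbent to offer a telecommunication service. Inverse demand is $p=\xi-2q$. Each entrant has unit cost $2000$ and chooses a capacity in $[0,250]$. The incumbent has unit cost $1376$. The residual price has slope $1$ when the incumbent produces and slope $2$ when it does not.

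Let $\zeta$ be an independent shock, uniform on $[-1,1]$. With probability $4/5$ demand is strong, $\xi=4088+\zeta$, and two randomly chosen entrants receive an optimistic forecast. With probability $1/5$ demand is weak, $\xi=1800+\zeta$, and one randomly chosen entrant does. The other entrants receive a pessimistic forecast. The odds of strong demand are thus $2:1$ for a pessimist and $8:1$ for an optimist.

**Table 1.** Two symmetric equilibria. Pairs refer to strong and weak demand, averaged over $\zeta$.

| | First equilibrium | Second equilibrium |
|---|---|---|
| Supply of a pessimist | 1 | 7 |
| Supply of an optimist | 209 | 199 |
| Aggregate leader supply | 419, 211 | 405, 213 |
| Price | 2313, 1377 | 2327, 1374 |
| Slope | 1, 1 | 1, 2 |
| Marginal profit of a pessimist | 312, −624 | 320, −640 |
| Marginal profit of an optimist | 104, −832 | 128, −1024 |

Weighted by the odds, every marginal profit averages to zero. Both columns are therefore equilibria by Lemma 2.4. The incumbent always produces in the first, and it is shut out under weak demand in the second. If the entrants published their forecasts, the equilibrium would be unique by Proposition 3.1.

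### 6.2. The Critical Ratio

Table 2 gives the largest ratio $b/a$ allowed by (1). The value $\kappa=1.4$ corresponds to the base case of DeMiguel and Xu (2009), in which $\beta=1$ and $\gamma=0.4$.

**Table 2.** Critical value of $b/a$, rounded to two decimals.

| $M$ | 3 | 4 | 5 | 10 | 15 | 100 |
|---|---|---|---|---|---|---|
| $\kappa=1$ | 9.90 | 6.85 | 5.83 | 3.47 | 2.78 | 1.49 |
| $\kappa=1.4$ | 14.25 | 9.45 | 7.85 | 4.32 | 3.34 | 1.60 |

For fixed $\kappa$, the critical ratio is $1+4\sqrt{\kappa/M}+O(1/M)$. Steeper marginal costs widen the range of sizes that guarantees uniqueness, but the critical ratio tends to one as leaders are added.

## 7. Conclusion

We have determined when the stochastic multiple-leader game has at most one equilibrium for all markets and forecasts satisfying Assumptions 2.2 and 2.3. This holds with two leaders, and with three or more exactly when (1) holds. Smooth, concave profits therefore do not suffice, even for identical leaders. We have also shown that vanishing forecast errors select the common-slope equilibrium when the leaders are identical or (1) is strict.

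The threshold is a worst-case statement, and particular forecasts, such as nested ones, give uniqueness beyond it. We have not addressed existence for forecasts with infinitely many values, or selection among heterogeneous leaders at or beyond the threshold.
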